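# Random features and Barron's theorem on high-dimensional spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Barron's theorem and the random features model both approximate a function by $T$ neurons with an error of order $T^{-1/2}$. The constant is the Fourier norm $C_f$ in the first case and an RKHS norm in the second. Takhanov (2024) asked when the first norm is dominated by the second on a sphere $\mathbb S^{n-1}$ of fixed dimension. We ask how the largest ratio of the two squared norms grows with $n$.

For a kernel $\kappa(x^\top y)$ with nonnegative, mildly decaying Taylor coefficients, we prove that the growth exponent is $\max(0,1-1/\varrho)$. Here $\varrho$ is the order of $\kappa$ as an entire function, and $\varrho=\infty$ if $\kappa$ is not entire. The ratio is $n^{1-o(1)}$ for ReLU, tanh, sigmoid, erf and Gaussian activations. For the cosine it is $n^{o(1)}$ with one hidden layer and $n^{1-o(1)}$ with two. The main step shows that the Barron norm of a form of fixed degree on the sphere exceeds its Frobenius norm by at most a power of $\log n$, in place of the classical factor $\sqrt n$.

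## 1 Introduction

Two classical results explain how a neural network (NN) can approximate a function of many variables with few neurons. By Barron (1993), an error $\varepsilon$ is achieved with $O(C_f^2/\varepsilon^2)$ sigmoidal neurons, where $C_f$ is a first moment of the Fourier transform of $f$. In the random features model with a bounded activation, $O(\|f\|^2_{\mathcal H_K}/\varepsilon^2)$ features suffice, where $\mathcal H_K$ is the reproducing kernel Hilbert space (RKHS) of the feature covariance.

Takhanov (2024) extended the second result to multi-layer features and to the Neural Network Gaussian Process kernel (NNGP). He then compared the two guarantees on $\mathbb S^{n-1}$, and divided activation functions into two classes according to whether
$$G_n=\sup\{C_f^2:\ \|f\|_{\mathcal H_K}\le 1\}$$
is infinite or finite. In the finite case random features improve on Barron's count only by a constant. That constant depends on $n$, however, and both guarantees are valued for their behavior in high dimension. This suggests our question: *by what power of the dimension can random features beat Barron's theorem?*

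There is a natural guess. A first-layer weight drawn from $\mathcal N(0,I_n)$ has length about $\sqrt n$, and $C_f$ charges each frequency its length. For Fourier features, the Cauchy–Schwarz inequality accordingly gives $G_n=O(n)$, which is sharp on a ball.

On the sphere the guess fails for Fourier features themselves. Every function in their RKHS has another Fourier representation, which shows that $G_n=n^{o(1)}$. The factor $n$ comes only from monomials whose degree $k$ is so large that $k!$ is comparable with $n$. Most activation functions give such monomials enough weight, and for them the guess is correct. Theorem 4 covers both cases and everything between them.

**Related work.** The closest work is Takhanov (2024). For a zonal kernel with eigenvalues $\lambda_k$, it shows that $G_n<\infty$ if $\sum_k\lambda_kk^{n+2/3}<\infty$, and that $G_n=\infty$ if $\lambda_k$ decays more slowly than $k^{-n-2/3}$ up to a logarithm. The dependence on $n$ is not tracked there. The bound $O(n)$ is a standard consequence of Barron (1993) and Rahimi and Recht (2007), and we know of no earlier improvement.

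Random feature spaces embed with constant one into the *variation* space of the same activation, which is also called a Barron space (Bach, 2017; E et al., 2022). That space differs from the Fourier space studied here (Caragea et al., 2023). Power series of neural kernels were analyzed by Daniely et al. (2016) and Murray et al. (2023), and their RKHSs in fixed dimension by Holzmüller and Schölpple (2025).

Several of our tools have known origins. Lee et al. (2017) bound $C_f$ from below by test functions, and Takhanov uses random harmonics for this purpose. Querying the most influential variable comes from regularity lemmas for polynomials (Diakonikolas et al., 2014). We combine it with a second-order formula of Clark–Ocone type. Flat Hessians play a related role in Chatterjee (2009). The logarithmic effects in Lemmas 3 and 5 are akin to those known for polynomials with the weight $e^{-|s|}$ (Nevai and Totik, 1986).

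## 2 Preliminaries and notations

Throughout, $n\ge3$. The letters $C,c$ denote positive universal constants that may change from line to line. We write $|x|$ for the Euclidean norm and $\|T\|_F$ for the Frobenius norm of a tensor. For a matrix, $\|A\|_{\rm op}$ is the operator norm and $\|A\|_4^4$ is the sum of fourth powers of its singular values. The letter $Z$ denotes a standard Gaussian vector and $\xi$ a standard Gaussian scalar.

For a finite signed measure $u$ on $\mathbb S^{n-1}$ we put
$$\hat u(\omega)=\int e^{i\omega^\top x}du(x),\qquad m_k(u)=\Big\|\int x^{\otimes k}du(x)\Big\|_F^2=\iint(x^\top y)^k\,du(x)\,du(y).$$
All proofs are deferred to the Appendix.

## 3 Neural kernels on the sphere and the Barron norm

We consider kernels
$$K(x,y)=\kappa(x^\top y),\qquad \kappa(s)=\sum_{k\ge0}b_ks^k,\quad b_k\ge0,\quad \kappa(1)<\infty. \tag{1}$$
For one hidden layer, the NNGP is $\mathbb E[\sigma(Z^\top x)\sigma(Z^\top y)]$. It has the form (1), where $b_k$ is the square of the $k$th Hermite coefficient of $\sigma$. Each further layer composes $\kappa$ with a series with nonnegative coefficients, so (1) holds at every depth (Daniely et al., 2016).

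**Definition 1.** The Barron norm $C_f$ of $f:\mathbb S^{n-1}\to\mathbb R$ is the infimum of $\int|\omega|\,d|\mu|(\omega)$ over complex measures $\mu$ such that
$$f(x)={\rm const}+\int(e^{i\omega^\top x}-1)\,d\mu(\omega),\qquad x\in\mathbb S^{n-1}.$$
We set $G_n(\kappa)=\sup\{C_f^2:\|f\|_{\mathcal H_K}\le1\}$ and $G_{n,k}=G_n(s^k)$.

Requiring $\mu$ to have a density, as Takhanov does, gives the same infimum. Indeed, on the sphere $e^{i\omega^\top x}=e^{t/2}\,\mathbb E e^{i(\omega+\sqrt tZ)^\top x}$ for arbitrarily small $t>0$. Note also that $G_{n,k}$ is the largest squared Barron norm of a form $\langle T,x^{\otimes k}\rangle$ with $\|T\|_F\le1$.

## 4 Main results

We first decide when $G_n$ is finite. This step is elementary.

**Theorem 1.** *For every kernel (1), $\ \kappa'(1)\le G_n(\kappa)\le Cn^{3/2}\kappa'(1)$, where $\kappa'(1)=\sum_kkb_k$ may be infinite.*

**Remark 1.** For fixed $n$, $\kappa'(1)$ is comparable with $\sum_kk^n\lambda_k$. So the critical decay for neural kernels is $k^{-n-1}$, which lies in the gap between Takhanov's two conditions. For one hidden layer the criterion is that $\sigma$ has a weak derivative with $\mathbb E\sigma'(\xi)^2<\infty$. In particular, $G_n$ is finite for ReLU. Takhanov (2024) assigns ReLU to the other class using $\lambda_k\asymp k^{-n}$, but that is the rate for the step function. The rate for ReLU is $k^{-n-2}$ (Bach, 2017).

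The next theorem removes the factor $n$ in low degrees.

**Theorem 2.** *For all $k\ge1$,*
$$G_{n,k}\le C\min\Big\{\,nk^{3/2},\ \ k!\,(\log n)^8\Big(2+\frac{\log n}{k}\Big)^{Ck}\Big\}.$$

The proof works with the dual problem, in which $|\hat u(\omega)|\le|\omega|$ is given and $m_k(u)$ has to be bounded. It has two ingredients. First, adding a multiple of $|x|^2$ to a quadratic form changes it only by a constant on the sphere. Analytic continuation turns this into a bound on the sum of the $D$ largest singular values of the Hessian of $\hat u$, at points within distance $\sqrt D$ of the origin.

Second, we reveal a Gaussian vector one direction at a time, always choosing the most influential direction. This writes a form of any degree through random quadratic forms. Those that appear after about $D$ steps have their singular values spread over about $D$ directions, which offsets the frequency $\sqrt D$.

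The factor $k!$ in Theorem 2 is necessary.

**Theorem 3.** *For all $k\ge1$, $\ G_{n,k}\ge C^{-k}\min(k!,\,n)$.*

The forms that achieve this bound are random harmonics in a number of variables exponential in $k$. Together, the two theorems give
$$G_{n,k}=n^{o(1)}\min(k!,\,n)\qquad\text{whenever }k=o(\log n).$$

For a kernel (1), define
$$\varrho=\limsup_{k\to\infty}\frac{k\log k}{\log(1/b_k)}\in[0,\infty].$$
This is the order of $\kappa$ if $\kappa$ is entire, and it is infinite otherwise.

**Theorem 4.** *Let $\kappa$ be nonconstant, and let $b_k=O(k^{-\gamma})$ for some $\gamma>2$. Then $G_n(\kappa)=O(n)$ and*
$$\limsup_{n\to\infty}\frac{\log G_n(\kappa)}{\log n}=\max\Big(0,\ 1-\frac1\varrho\Big).$$
*If moreover $b_k\ge k^{-o(k)}$ along all even $k$, or along all odd $k$, then $G_n(\kappa)=n^{1-o(1)}$.*

**Remark 2.** The kernel $e^{-|x-y|^2/2}$ has $\kappa(s)=e^{s-1}$, so $G_n=n^{o(1)}$. This cannot be improved to $O(1)$, because $G_{n,2}\ge c\log n$. It also fails on the unit ball, where the corresponding quantity is at least $cn$. Both facts are checked in Appendix E.

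**Remark 3.** For probability measures $P,Q$ on $\mathbb S^{n-1}$, let $W$ be the largest Wasserstein-1 distance between their one-dimensional projections. Then $|\hat P(\omega)-\hat Q(\omega)|\le W|\omega|$. By Lemma 1 below, the maximum mean discrepancy of $P$ and $Q$ for the kernel $e^{-|x-y|^2/2}$ is at most $n^{o(1)}W$. The direct estimate gives $\sqrt n\,W$.

### 4.1 Popular activation functions

Theorems 1 and 4 give the following classification (see Appendix E).

| Activation | Hidden layers | $G_n$ |
|---|---|---|
| step function | 1 | $\infty$ |
| ReLU, tanh, sigmoid, erf, $e^{-s^2/2}$ | 1 | $n^{1-o(1)}$ |
| $\cos(as)$, $\sin(as)$, $a\neq0$ | 1 | $n^{o(1)}$ |
| $\cos s$ | 2 | $n^{1-o(1)}$ |

In fixed dimension the Gaussian and the cosine belong to the same class, but in high dimension they are at opposite extremes. Depth also moves the cosine from one extreme to the other. Note that $G_n$ compares two sufficient numbers of neurons. It is not a lower bound on the size of a network.

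## 5 Conclusions

We found the exponent with which the ratio of the Barron norm to a neural RKHS norm grows with the dimension of the sphere. It depends only on the order of the kernel as an entire function. Two finer questions remain open: the exact power of $\log n$ in $G_{n,k}$ for fixed $k$, and whether $n^{3/2}$ can be replaced by $n$ in Theorem 1.

# Appendix

## A Proof of Theorem 1

Let $\mathcal U$ be the set of finite signed measures on $\mathbb S^{n-1}$ with $|\hat u(\omega)|\le|\omega|$ for all $\omega$. Every $u\in\mathcal U$ has $m_0=0$ and $m_1\le1$.

**Lemma 1.** *We have $\sup_{u\in\mathcal U}\sum_kb_km_k(u)\le G_n(\kappa)\le C\sup_{u\in\mathcal U}\sum_kb_km_k(u)$.*

*Proof.* The supremum of $(\int f\,du)^2$ over the unit ball of $\mathcal H_K$ equals $\iint K\,du\,du=\sum b_km_k(u)$. It therefore suffices to compare $C_f$ with $\sup_{\mathcal U}|\int f\,du|$. The inequality $|\int f\,du|\le C_f$ follows from Fubini's theorem.

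For the converse, take the functions $(\cos(\omega^\top x+\beta)-\cos\beta)/|\omega|$, together with the linear functions $v^\top x$ with $|v|\le1$. They form a compact symmetric subset of $C(\mathbb S^{n-1})$. Functions of the first kind have Barron norm at most 1. The linear ones have norm at most $C$: apply Fourier inversion to a smooth compactly supported function that equals $s$ on $[-1,1]$.

The closed convex hull of this set consists of barycenters, so $C_f\le C$ on it. Adding the constants gives a closed convex set whose polar is $\mathcal U$. The bipolar theorem finishes the proof. ∎

For $u\in\mathcal U$ put $X(t)=\sum_kt^km_k/k!=\iint e^{tx^\top y}du\,du$. Then
$$e^{-t}X(t)=\mathbb E|\hat u(\sqrt tZ)|^2\le nt. \tag{2}$$

**Lemma 2.** *For $u\in\mathcal U$ we have $m_k\le Cnk\min(\sqrt k,\sqrt n)$.*

*Proof.* Apply minus the Laplace–Beltrami operator to the kernel $s^{j+2}$, where $s=x^\top y$. The result is the positive semidefinite kernel $(j+2)[(j+n)s^{j+2}-(j+1)s^j]$. Hence $m_{j+2}\ge\frac{j+1}{j+n}m_j$, and so $m_{k+2i}\ge m_k/e$ for $0\le i\le\ell:=\min(\sqrt k,k/n)$.

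The weights $e^{-k}k^j/j!$ are at least $c/\sqrt k$ for $k\le j\le k+2\sqrt k$. Thus (2) with $t=k$ gives $m_k\le Cnk^{3/2}/\max(1,\ell)$. Finally, $\sqrt k/\max(1,\ell)\le\min(\sqrt k,\sqrt n)$. ∎

*Proof of Theorem 1.* The upper bound follows from Lemmas 1 and 2. For the lower bound take $u=(\delta_x-\delta_y)/|x-y|\in\mathcal U$. Then $\iint K\,du\,du=(\kappa(1)-\kappa(s))/(1-s)$ with $s=x^\top y$, and we let $s\uparrow1$. ∎

## B Proof of Theorem 2

The first bound follows from Lemma 2. For the second, fix $u\in\mathcal U$.

### B.1 Quadratic forms

**Lemma 3.** *Let $A,Q$ be real symmetric matrices of rank at most $r$ and operator norm at most 1, with $Q\succeq0$ and $r\ge1$. For $v\in\mathbb R^n$ and $0\le t\le1$,*
$$\Big|\int x^\top Ax\;e^{iv^\top x+t\,x^\top Qx/2}\,du(x)\Big|\le C(\log n)^2\,n^{C\sqrt t}\,(|v|+\sqrt r).$$

*Proof.* The function $\Phi(S)=\int e^{iv^\top x-x^\top Sx/2}du(x)$ is entire in the complex symmetric matrix $S$. For real $S\succeq0$,
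$$|\Phi(S)|=|\mathbb E\hat u(v+S^{1/2}Z)|\le|v|+\sqrt{{\rm tr}\,S}. \tag{3}$$
Since $u$ is supported on the sphere, $\Phi(S)=e^{R/2}\Phi(S+RI)$ for all $R$.

*Step 1.* We claim that for real symmetric $S_1,S_2$ of operator norm at most 3,
$$|\Phi(S_1+iS_2)|\le(1+|v|)\,n^{C}. \tag{4}$$
Put $\phi(z)=\Phi(S_1+zS_2)/(1+|v|)$, $R=6(1+|z|)$ and $\Sigma=S_1+zS_2+RI$. Then $\|\Sigma-RI\|_{\rm op}\le R/2$. For real $z$, applying (3) to $\Sigma$ gives $\log|\phi(z)|\le C(\log n+|z|)$.

For complex $z$, the function $e^{-x^\top\Sigma x/2}$ is the Fourier transform of $(2\pi)^{-n/2}(\det\Sigma)^{-1/2}e^{-\omega^\top\Sigma^{-1}\omega/2}$. We have $|\det\Sigma|\ge(R/2)^n$ and
$${\rm Re}\,\omega^\top\Sigma^{-1}\omega\ge\tfrac R2|\Sigma^{-1}\omega|^2\ge\tfrac{2}{9R}|\omega|^2.$$
So this density is bounded in modulus by $3^n$ times the density of $\mathcal N(0,\frac92RI)$. It follows that $\log|\phi(z)|\le C(n+|z|)$.

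Let $H$ be the Poisson integral of $\min(|s|,n)$ in the upper half-plane. Then $H(z)=|z|$ on $[-n,n]$, and $H\ge n/2$ on the semicircle $|z|=n$. Hence $\log|\phi|\le C(\log n+H)$ on the boundary of the half-disc, and by subharmonicity inside it. Now
$$H(i)=\frac1\pi\int\frac{\min(|s|,n)}{1+s^2}\,ds\le C\log n,$$
which proves (4).

*Step 2.* Suppose that $\psi$ is entire, $|\psi|\le B$ on $[0,1]$, and $|\psi|\le BM$ on the unit disc, where $M\ge1$. The two-constants theorem gives
$$|\psi(z)|\le B\,M^{2\sqrt{|z|}},\qquad|z|\le1. \tag{5}$$
Indeed, $w=\sqrt z$ maps the slit disc onto the upper half-disc. There the arc has harmonic measure $\frac2\pi\arg\frac{1+w}{1-w}\le2|w|$.

Split $A=A_+-A_-$ into its positive and negative parts, and put $B=|v|+\sqrt{2r}$. The function $\Phi(z_1Q+z_2A_++z_3A_-)$ is bounded by $B$ on $[0,1]^3$ by (3), and by $Bn^C$ on the unit polydisc by (4). Applying (5) in each variable in turn bounds it by
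$$B\,n^{C(\sqrt{|z_1|}+\sqrt{|z_2|}+\sqrt{|z_3|})}.$$
In particular, $|\Phi(-tQ+\zeta A)|\le CBn^{C\sqrt t}$ for $|\zeta|=(\log n)^{-2}$. Cauchy's estimate for the derivative at $\zeta=0$ completes the proof. ∎

### B.2 Reduction of a multilinear form to quadratic forms

View $\mathbb R^{kn}$ as $k$ blocks of dimension $n$, and let $Z$ be standard Gaussian in it. An *adaptive basis* is a random orthonormal basis $e_1,\dots,e_{kn}$ in which $e_j$ is measurable with respect to $\mathcal F_{j-1}$. Here $\mathcal F_j$ is generated by $\xi_i=e_i^\top Z$, $i\le j$.

Put $Z_j=\sum_{i\le j}\xi_ie_i$, and let $P_j$ be the projection onto $\{e_1,\dots,e_j\}^\perp$. By induction, the law of $Z$ given $\mathcal F_j$ is $\mathcal N(Z_j,P_j)$, and the $\xi_j$ are independent standard Gaussians.

**Lemma 4.** *Let $k\ge2$, and let $g$ be a $k$-linear form in the blocks with $\mathbb Eg(Z)^2=1$. There are an adaptive basis and $\mathcal F_{j-1}$-measurable vectors $a_j$ with the following properties.*

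*(a) If $F$ is smooth with bounded derivatives, then $\mathbb E[g(Z)F(Z)]=\sum_j\mathbb E[a_j^\top\nabla^2F(Z)e_j]$.*

*(b) For $D\ge1$, the matrix $A_D=\sum_{D\le j<2D}a_je_j^\top$ satisfies $\mathbb E\|A_D\|_4^4\le20k\,6^{4k}/D$.*

*Proof.* Let $\mathcal P$ be the space of polynomials that are affine in each block, with the Gaussian $L_2$ norm $\|\cdot\|$. Then $\|h\|^2\ge h(0)^2+|\nabla h(0)|^2$. A *block vector* is a vector supported in one block. Define the seminorm
$$[h]=\max\{\|\partial_\theta h\|:\ \theta\text{ is a unit block vector}\}.$$

For a unit block vector $e$, each $h\in\mathcal P$ splits as $h(y)=p(y)+(e^\top y)q(y)$. Here $q=\partial_eh$, and $p,q\in\mathcal P$ are constant along $e$. We have $\|h\|^2=\|p\|^2+\|q\|^2$, so $[h]\le\|h\|$. If $\theta$ is a block vector, then so is $\theta'=\theta-(\theta^\top e)e$, and
$$\|\partial_{\theta'}h\|^2=\|\partial_\theta p\|^2+\|\partial_\theta q\|^2. \tag{6}$$
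In particular, $[p]\le[h]$.

*The basis.* Put $h_j(y)=g(Z_j+6P_jy)$. Choose $e_j$ measurably as a unit block vector that attains $[h_{j-1}]$. It can be taken in the range of $P_{j-1}$, because $h_{j-1}$ depends only on $P_{j-1}y$. Every $P_j$ is block diagonal, so $h_j\in\mathcal P$. Split $h_{j-1}=p_j+(e_j^\top y)q_j$. Then
$$h_j=p_j+\tfrac16\xi_jq_j.$$
Define $\epsilon_j=\|q_j\|^2=[h_{j-1}]^2$, $\ c_j=q_j(0)/6$ and $a_j=\nabla q_j(0)/36$. Note that $|a_j|^2\le\epsilon_j$.

*Proof of (a).* We have $h_j(0)-h_{j-1}(0)=\xi_jc_j$, so $g(Z)=\sum_j\xi_jc_j$. Also
$$\tfrac16\big(\nabla h_j(0)-\nabla h_{j-1}(0)\big)=\xi_ja_j-c_je_j.$$
Both $\nabla h_0(0)$ and $\nabla h_{kn}(0)$ vanish, so $\sum c_je_j=\sum\xi_ja_j$. We now integrate by parts twice, treating the $j$th term conditionally on $\mathcal F_{j-1}$:
$$\mathbb E[gF]=\sum_j\mathbb E[c_je_j^\top\nabla F]=\sum_j\mathbb E[\xi_ja_j^\top\nabla F]=\sum_j\mathbb E[a_j^\top\nabla^2F\,e_j].$$

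*Proof of (b), step 1: reduction to the influences $\epsilon_j$.* The vector $e_j$ is an eigenvector of the quadratic form $\theta\mapsto\|\partial_\theta h_{j-1}\|^2$ on its block. Hence $\|\partial_{\theta'}h_{j-1}\|\le\|\partial_\theta h_{j-1}\|$ for every block vector $\theta$. By (6),
$$\mathbb E\big[\|\partial_\theta h_j\|^2\,\big|\,\mathcal F_{j-1}\big]\le\|\partial_\theta h_{j-1}\|^2-\tfrac{35}{36}\|\partial_\theta q_j\|^2\le\|\partial_\theta h_{j-1}\|^2-(\theta^\top a_j)^2.$$
Summing gives $\mathbb E[\sum_{j\ge i}(\theta^\top a_j)^2\mid\mathcal F_{i-1}]\le\epsilon_i|\theta|^2$ for every $\mathcal F_{i-1}$-measurable block vector $\theta$. Apply this to the $k$ blocks of $a_i$ and use Cauchy–Schwarz:
$$\mathbb E\|A_D\|_4^4=\sum_{D\le i,j<2D}\mathbb E(a_i^\top a_j)^2\le2k\sum_{i\ge D}\mathbb E\epsilon_i^2. \tag{7}$$

*Step 2: small influences stay small on average.* Let $U_s(h)$ be the squared distance from $h$ to $\{h'\in\mathcal P:[h']^2\le s\}$, and put
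$$\Psi(h)=\int_0^\infty U_s(h)\,ds\le[h]^2\|h\|^2.$$
Fix $j$, condition on $\mathcal F_{j-1}$, and drop the index from $e_j,p_j,q_j,\epsilon_j,\xi_j$.

Split the nearest point to $h_{j-1}$ as $p'+(e^\top y)q'$. Then $[p']^2\le s$ and $\|q'\|^2\le s$. Therefore
$$U_s(h_{j-1})=\|p-p'\|^2+\|q-q'\|^2\ge U_s(p)+(\sqrt\epsilon-\sqrt s)_+^2.$$
Integration gives $\Psi(p)\le\Psi(h_{j-1})-\epsilon^2/6$.

Next we compare $h_j=p+\xi q/6$ with $p$. For $s\le\epsilon$, using the nearest point to $p$ gives $\mathbb EU_s(h_j)\le U_s(p)+\epsilon/36$. For $s>\epsilon$ we have $U_s(h_j)\le\xi^2\epsilon/36$, because $[p]^2\le\epsilon$. Moreover, $U_s(h_j)=0$ once $s\ge\epsilon(1+|\xi|/6)^2$. Hence
$$\mathbb E\Psi(h_j)\le\Psi(p)+\frac{\epsilon^2}{36}\,\mathbb E\big[\xi^2(1+|\xi|/6)^2\big]\le\Psi(p)+\frac{\epsilon^2}{18}\le\Psi(h_{j-1})-\frac{\epsilon^2}9.$$
Summing over the remaining steps yields
$$\sum_{i\ge j}\mathbb E\epsilon_i^2\le9\,\mathbb E\Psi(h_{j-1})\le9\,\mathbb E\big[\epsilon_j\|h_{j-1}\|^2\big]. \tag{8}$$

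*Step 3: the total influence is bounded.* Expanding the fourth power, and using $\|p_j\|^2=\|h_{j-1}\|^2-\epsilon_j$, we get
$$\mathbb E\big[\|h_j\|^4\,\big|\,\mathcal F_{j-1}\big]\le\big(\|p_j\|^2+\tfrac1{12}\epsilon_j\big)^2\le\|h_{j-1}\|^4-\tfrac{11}{12}\epsilon_j\|h_{j-1}\|^2.$$
Thus $\sum_j\mathbb E[\epsilon_j\|h_{j-1}\|^2]\le\frac{12}{11}\|h_0\|^4=\frac{12}{11}6^{4k}$. Summing (8) over $j$ gives $\sum_ii\,\mathbb E\epsilon_i^2\le10\cdot6^{4k}$. Together with (7), this proves (b). ∎

### B.3 Proof of the second bound

Let $k\ge2$ with $m_k>0$, and let $0<t\le1$. Consider the isometry $\iota x=(x,\dots,x)/\sqrt k$ from $\mathbb R^n$ into $\mathbb R^{kn}$, and put
$$F(z)=e^{t/2}\int e^{i\sqrt t\,z^\top\iota x}du(x),\qquad g(z)=m_k^{-1/2}\int\prod_{l=1}^k(x^\top z^{(l)})\,du(x),$$
where $z^{(l)}$ is the $l$th block of $z$. Gaussian integration gives $\mathbb Eg^2=1$ and
$$|\mathbb E[gF]|=(t/k)^{k/2}\sqrt{m_k},\qquad\mathbb E\|\nabla^2F\|_F^2=t^2X''(t)\le X(4t).$$

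By Lemma 4(a), $\mathbb E[gF]=\sum_D\mathbb E\langle\nabla^2F(Z),A_D\rangle$, where $D$ runs over the powers of two up to $kn$. Fix $D$ and $\tau>0$. Split the singular value decomposition as $A_D=A'+A''$, where $A'$ keeps the singular values at most $\tau$. Since $\|A''\|_F\le\|A_D\|_4^2/\tau$, Lemma 4(b) gives
$$|\mathbb E\langle\nabla^2F,A''\rangle|\le\frac{C^kX(4t)^{1/2}}{\tau\sqrt D}.$$

The matrix $A'$ is $\mathcal F_j$-measurable for $j=\min(2D,kn)$. Put $v=\sqrt t\,\iota^\top Z_j$ and $Q=\iota^\top(I-P_j)\iota$. Then
$$\mathbb E\big[\langle\nabla^2F(Z),A'\rangle\,\big|\,\mathcal F_j\big]=-t\int x^\top(\iota^\top A'\iota)x\;e^{iv^\top x+t\,x^\top Qx/2}\,du(x).$$
Both $Q$ and the symmetric part of $\iota^\top A'\iota$ have rank at most $2D$, and $\mathbb E|v|\le\sqrt{2D}$. By Lemma 3,
$$|\mathbb E\langle\nabla^2F,A'\rangle|\le C(\log n)^2n^{C\sqrt t}\,\tau\sqrt D.$$

Choose $\tau$ to balance the two bounds. The result does not depend on $D$. Summing over the at most $1+\log_2(kn)$ values of $D$ and squaring, we obtain
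$$(t/k)^km_k\le C^k(\log n)^4n^{C\sqrt t}X(4t)^{1/2}.$$
Now use $k^k\le e^kk!$, $m_0=0$ and $m_1\le1$, and sum over $k$. For a large universal $\lambda\ge16$ this gives
$$X(4t/\lambda)\le1+(\log n)^4n^{C\sqrt t}X(4t)^{1/2}.$$

Put $y_j=\log\max(1,X(\lambda^{-j}))$. Then $y_0\le1+\log n$ by (2), and
$$y_{j+1}\le\tfrac12y_j+C4^{-j}\log n+\log(2\log^4n).$$
Hence $X(\lambda^{-j})\le4(\log n)^8n^{C2^{-j}}$ for all $j\ge0$. For every $k\ge1$ it follows that
$$m_k\le4\,k!\,\lambda^{jk}(\log n)^8n^{C2^{-j}}.$$
Take the least $j$ with $2^j\ge1+(\log n)/k$ and apply Lemma 1. ∎

## C Proof of Theorem 3

Put $J=3^{k+1}$ and $d=(4J)^7$, so that $d\le C^k$. If $n<2d$, the claim follows from $G_{n,k}\ge1$ (Theorem 1). Assume from now on that $n\ge2d$.

**Lemma 5.** *There is a real polynomial $\varphi$ with $\varphi(0)=1$ such that $|\varphi(z)|\le(1+|z|)^{J-k}$ on $\mathbb C$ and*
$$|\varphi(z)|\le C^k(1+|z|)^{-k}e^{|z|/16}\qquad\text{for }|{\rm Im}\,z|\le1.$$

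*Proof.* Let $R_l=80\cdot3^l$ and $\varphi=\prod_{l=1}^k\varphi_l$, where
$$\varphi_l(z)=\frac{80}z\sin\big(3^l\arcsin(z/R_l)\big).$$
Up to sign, the sine is the Chebyshev polynomial of degree $3^l$ at $z/R_l$. So $\varphi_l$ has degree $3^l-1$, equals 1 at the origin, and has no zeros in the unit disc. This gives the first bound.

Let $|{\rm Im}\,z|\le1$. If $|z|\le R_l/2$, the argument of the sine has modulus at most $|z|/40$ and imaginary part at most $1/40$ in absolute value. Hence $|\varphi_l(z)|\le C/(1+|z|)$. If $|z|>R_l/2$, the sine is bounded by
$$(1+2|z|/R_l)^{3^l}\le\exp\big(\sqrt{2R_l|z|}/80\big).$$
The sum of these exponents over $R_l<2|z|$ is at most $|z|/16$. ∎

**Lemma 6.** *There is a harmonic polynomial $Y(x)=\langle T,x^{\otimes k}\rangle$ on $\mathbb R^d$, with $T$ symmetric and $\|T\|_F=1$, such that $|Y(x)|\le C^k\sqrt{k!}\,(|x|^2/d)^{k/2}$.*

*Proof.* Consider the symmetric tensors that vanish whenever two indices coincide. They define harmonic polynomials and form a space of dimension $\binom dk\ge(d/2)^k/k!$. Let $T_0$ be a standard Gaussian element of this space.

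The map $x\mapsto x^{\otimes k}$ is $k$-Lipschitz on the unit ball. The Sudakov–Fernique inequality therefore gives $\mathbb E\sup_{|x|\le1}|\langle T_0,x^{\otimes k}\rangle|\le2k\sqrt d\le C^k$. Also $\mathbb E\|T_0\|_F\ge\frac12\binom dk^{1/2}$. So some realization of $T_0/\|T_0\|_F$ has the required property. ∎

*Proof of Theorem 3.* The Fourier transform of the uniform probability measure on $\mathbb S^{N-1}$ is $j_N(|\omega|)$, where
$$j_N(s)=\Gamma(N/2)\sum_{l\ge0}\frac{(-s^2/4)^l}{l!\,\Gamma(N/2+l)}.$$
Insert Laplace's formula $1/\Gamma(p)=\frac1{2\pi i}\int e^ww^{-p}dw$, taken on the line $w=\frac N2(1+i\eta)$. With Stirling's formula, this gives a complex measure $\pi_N$ of total mass 1 such that
$$j_N(s)=\int_{\mathbb R}\exp\Big(-\frac{s^2}{2N(1+i\eta)}\Big)d\pi_N(\eta),\qquad|d\pi_N|\le C\sqrt N(1+\eta^2)^{-N/4}d\eta. \tag{9}$$

*The test functional.* Put $M=d+2k$ and $N=n-d$, and write $\omega=(\omega',\omega'')\in\mathbb R^d\times\mathbb R^N$. Let $\theta,\theta'$ be independent and uniform on $\mathbb S^{d-1}$ and $\mathbb S^{N-1}$. For $0<y<1$ define a measure on $\mathbb S^{n-1}$ by
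$$\int f\,du_y=d(d+2)\cdots(d+2k-2)\;y^{-k/2}\;\mathbb E\big[Y(\theta)f(\sqrt y\,\theta,\sqrt{1-y}\,\theta')\big].$$
The Funk–Hecke formula gives $\hat u_y(\omega)=i^kY(\omega')\,j_M(\sqrt y|\omega'|)\,j_N(\sqrt{1-y}|\omega''|)$.

Let $u=\varphi(-2\partial_y)u_y|_{y=1/2}$, which is a distribution on the sphere. Set
$$r=\frac{|\omega'|^2}M,\qquad r'=\frac{|\omega''|^2}N,\qquad\alpha=\frac r{1+i\eta},\qquad\beta=\frac{r'}{1+i\eta'}.$$
By (9),
$$\hat u(\omega)=i^kY(\omega')\,I,\qquad I=\iint\varphi(\alpha-\beta)\,e^{-(\alpha+\beta)/4}\,d\pi_M(\eta)\,d\pi_N(\eta').$$
Since $I=1$ at $\omega=0$, the Taylor term of degree $k$ of $\hat u$ is $i^kY(\omega')$. Therefore $m_k(u)=k!^2$.

*The estimate of $I$.* We claim that
$$(1+r)^{k/2}|I|\le C^k\min(1+r',\,k)^{k/2}. \tag{10}$$
Put $s={\rm Re}(\alpha+\beta)$, $V=(1+\eta^2)(1+\eta'^2)$ and $\eta_0=(4J)^{-2}$. We have to integrate
$$\Lambda=(1+r)^{k/2}|\varphi(\alpha-\beta)|\,e^{-s/4}$$
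against $|d\pi_M||d\pi_N|$, whose total mass is at most $C$. Both $r$ and $|\alpha|+|\beta|$ are at most $Vs$. So the first bound of Lemma 5 gives $\Lambda\le V^J(1+s)^Je^{-s/4}$. We consider three regions.

1. Let $|\eta|,|\eta'|\le\eta_0$ and $s\le1/\eta_0$. Then $|{\rm Im}(\alpha-\beta)|\le1$, $|\alpha-\beta|\le2s$ and $1+r\le2(1+|\alpha-\beta|)(1+|\beta|)$. The second bound of Lemma 5 gives $\Lambda\le C^k(1+|\beta|)^{k/2}e^{-s/8}$. Since $|\beta|\le\min(r',2s)$, this is at most the right side of (10).

2. Let $|\eta|,|\eta'|\le\eta_0$ and $s>1/\eta_0$. Then $J\log(1+s)\le J\sqrt s\le s/4$, so $\Lambda\le V^J\le C$.

3. Let $\max(|\eta|,|\eta'|)>\eta_0$. Here $\Lambda\le(4J)^JV^J$. Since $M,N\ge d$, we can extract a factor $V^{-d/8}$ from the bounds (9) and still have a measure of mass at most $C$. This region therefore contributes at most $C(4J)^J(1+\eta_0^2)^{-d/16}\le C(4J)^Je^{-2J^3}\le C$.

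This proves (10).

*Conclusion.* We have $M\le2d$ and $r^{k/2}\le\min(1,|\omega|)(1+r)^{k/2}$. Lemma 6 and (10) give
$$|\hat u(\omega)|\le C^k\sqrt{k!}\,\min(1,|\omega|)\,\min(1+r',k)^{k/2}.$$
If $r'\le1$, this is at most $C^k\sqrt{k!}\,|\omega|$. If $r'>1$, then $|\omega|\ge\sqrt{n/2}$, and it is at most $C^kk!\,|\omega|/\sqrt n$. Thus $|\hat u(\omega)|\le B|\omega|$ with $B=C^k\max(\sqrt{k!},\,k!/\sqrt n)$.

Average the rotations of $u/B$ against a smooth approximate identity on $SO(n)$. This produces measures in $\mathcal U$ whose moments converge to those of $u/B$. By Lemma 1,
$$G_{n,k}\ge k!^2/B^2\ge C^{-k}\min(k!,n).\qquad∎$$

## D Proof of Theorem 4

*The bound $O(n)$.* For an integer $D\ge1$ and $j<2D$, Markov's inequality gives $\int_0^{4D}e^{-t}t^j/j!\,dt\ge\frac12$. Integrating (2) over $[0,4D]$ therefore gives $\sum_{j<2D}m_j\le16nD^2$. Summing over powers of two, we get $\sum_jb_jm_j=O(n\sum_DD^{2-\gamma})=O(n)$.

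*The upper bound on the exponent.* The case $\varrho=\infty$ has just been settled. Let $\varrho<\infty$ and $0<\beta<\min(1,1/\varrho)$, so that $b_k=O(k!^{-\beta})$. By Lemma 1, $G_n(\kappa)\le C\sum_kb_kG_{n,k}$.

If $k!\le n$, then $k=o(\log n)$, and Theorem 2 gives $b_kG_{n,k}\le k!^{1-\beta}n^{o(1)}\le n^{1-\beta+o(1)}$ uniformly in $k$. There are $o(\log n)$ such terms. The remaining terms sum to
$$O\Big(n\sum_{k!>n}k^{3/2}k!^{-\beta}\Big)\le n^{1-\beta+o(1)}.$$
Now let $\beta\uparrow\min(1,1/\varrho)$.

*The lower bound on the exponent.* Theorem 1 gives $G_n(\kappa)\ge\kappa'(1)>0$, so the exponent is nonnegative. By Lemma 1 and Theorem 3,
$$G_n(\kappa)\ge C^{-k}b_k\min(k!,n).$$
Taking $n=k!$ along a sequence of $k$ that realizes $\varrho$ gives the exponent $1-1/\varrho$.

For the last assertion, take the least $k$ of the given parity with $k!\ge n$. Then $k\log k\sim\log n$, so $C^{-k}b_k\ge n^{-o(1)}$. ∎

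## E The cases of Section 4.1 and Remark 2

**Activation functions.** For the step function, $\kappa(s)=\frac14+\frac1{2\pi}\arcsin s$, so $\kappa'(1)=\infty$. For ReLU, $b_k\asymp k^{-5/2}$ along even $k$, and $b_k=0$ for odd $k\ge3$. The other activations in the table have bounded derivatives of all orders, so their coefficients $b_k$ decay faster than any power.

For erf and the Gaussian, $\kappa(s)$ equals $\frac2\pi\arcsin(2s/3)$ and $(4-s^2)^{-1/2}$, respectively. In both cases $b_k\ge c^k$ along one parity. For tanh and odd $k$, the Fourier transform of $\tanh'$ gives
$$\sqrt{k!\,b_k}=|\mathbb E\tanh^{(k)}(\xi)|=\int_0^\infty\frac{w^ke^{-w^2/2}}{\sinh(\pi w/2)}\,dw\ge c^kk^{k/2}.$$
So again $b_k\ge c^k$. The sigmoid $(1+\tanh(s/2))/2$ is treated in the same way.

For $\cos(as)$ and $\sin(as)$ the kernels are $e^{-a^2}\cosh(a^2s)$ and $e^{-a^2}\sinh(a^2s)$, both of order 1. Two cosine layers give $\kappa(s)=c_0\cosh(e^{-1}\cosh s)$ with $c_0>0$. For even $k$ and $j$, the term $\cosh^js$ shows that
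$$b_k\ge c_0\,\frac{(2e)^{-j}}{j!}\,\frac{j^k}{k!}.$$
Taking $j\sim k/\log k$ gives $b_k\ge k^{-o(k)}$.

**Quadratic forms.** For each $j\ge1$ with $2^{j+2}\le n$, take two subspaces of dimension $2^j$, with all these subspaces mutually orthogonal. Let $\nu_j,\nu_j'$ be the uniform probability measures on their unit spheres, and put $u=\sum_j2^{j/2}(\nu_j-\nu_j')$. Then
$$|\hat u(\omega)|\le\sum_j2^{j/2}\min(2,\,2^{-j}|\omega|^2)\le C|\omega|.$$
Each $j$ contributes 2 to $m_2(u)$, so $G_{n,2}\ge c\log n$.

**The ball.** Let $\nu$ be the uniform probability measure on $\mathbb S^{n-1}$, and put $u=\sqrt n(\delta_0-\nu)$. Then $|\hat u(\omega)|\le\sqrt n\int|\omega^\top x|\,d\nu\le|\omega|$. The function $e^{-|x|^2/2}$ has norm 1 in the RKHS of $e^{-|x-y|^2/2}$. Pairing it with $u$ shows that its Barron norm on the unit ball is at least $(1-e^{-1/2})\sqrt n$.
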